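# Sharp efficiency bounds for aggregating local slope estimators in distributed rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributed rank regression combines the estimates of $K$ machines with $n$ observations each, and it is known to match the global estimator when $K=o(n)$. This paper determines what any rule for combining these estimates can achieve with more machines. We consider identically distributed data with one bounded, continuously distributed covariate and an unknown smooth error density. Under a skewness condition on the covariate, the asymptotic minimax variance relative to global rank regression is $1,\ 7/6,\ 149/120,\ldots$, with steps at $K=n,\ n^3,\ n^5,\ldots$. These numbers are the partial sums of the series for $\arcsin 1$, and the value $\pi/2$ is reached when $K$ outgrows every power of $n$. The lower bound holds even if the master machine sees all the covariates. It is attained by the intercept of a polynomial fitted to the normal quantile plot of the local estimates and, in the last regime, by their median.

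**Keywords** Massive data · Rank regression · One-shot aggregation · Minimax lower bound · Cornish–Fisher expansion

## 1 Introduction

When a dataset is spread over many machines, a convenient strategy is to fit the model on each machine and let a master machine combine the results. This needs one round of communication, and it remains available when only the fitted coefficients have been kept. Its weakness is that the local bias does not average out, which limits the number of machines.

This limit has been studied for several combination rules. The first group is based on averaging. Zhang et al. (2013) obtained the global rate for smooth M-estimators when $K=O(n)$, and for $K=O(n^2)$ after a local bias correction that needs additional fits. Volgushev et al. (2019) gave necessary and sufficient conditions for averaged quantile regression, and Tepavčević et al. (2026) did so for averaging with additional data on the server.

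The second group uses nonlinear rules. Minsker and Strawn (2017) showed that the median of local means inflates the variance by $\pi/2$, and Tu et al. (2021) reduced this factor towards $\pi/3$. Both limit theorems require $K=o(n)$. For arbitrary rules, Liu and Ihler (2014) bounded the information lost in combining local maximum likelihood estimators. That loss is of second order and concerns a fixed number of machines.

For rank regression, Luan et al. (2022) proposed the estimator DR², a matrix-weighted average of the local rank estimators. Their Theorem 1 gives it the limit law of the global estimator under a condition equivalent to $K=o(n)$. Later procedures, such as the surrogate loss method of Zhang et al. (2026), change what the machines exchange.

However, these results do not say how much of the restriction $K=o(n)$ is due to averaging and how much to the local estimates themselves. The question has a special form for rank regression. With one covariate, the local estimator is exactly median unbiased for every continuous error law. This is the classical rank-reversal argument of Hodges and Lehmann (1963); see Sievers (1978) and Scholz (1978) for slopes, and Kuchibhotla et al. (2024) for the use of median unbiasedness across subsamples. Thus the local estimates identify the slope exactly, and the issue is the price of using this fact.

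We find this price for identically distributed data with one bounded continuous covariate and a smooth error density. Let

$$
V_m=\sum_{j=0}^m\binom{2j}{j}\frac{1}{4^j(2j+1)},\qquad V_0=1,\quad V_1=\frac76,\quad V_2=\frac{149}{120},\quad V_m\uparrow\frac\pi2 .
$$

First, we construct a rule whose asymptotic variance is $V_m$ times that of the global estimator whenever $K=o(n^{2m+1})$. Second, under a skewness condition on the covariate, we prove that no rule does better once $K/n^{2m-1}\to\infty$. The bound holds in the minimax sense, and also at almost every member of a finite-dimensional family of error densities. In particular, the conclusion of Luan et al. (2022, Theorem 1) cannot be extended to any sequence with $K/n\to\infty$, whatever the master does with their messages.

Section 2 presents the method and the main results. Section 3 gives examples, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

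## 2 Aggregation of local rank regression estimators

### 2.1 Background on distributed rank regression

Machine $k$ observes

$$
Y_{ki}=X_{ki}\beta+\epsilon_{ki},\qquad i=1,\ldots,n,\quad k=1,\ldots,K,
$$

where the $X_{ki}$ are copies of a real variable $X$, the $\epsilon_{ki}$ have density $f$, and all these variables are independent. Put $N=nK$. The local rank estimator (Jaeckel, 1972) is

$$
\hat\beta_k=\arg\min_b\sum_{i<j}|(Y_{ki}-Y_{kj})-(X_{ki}-X_{kj})b|. \tag{1}
$$

When $X$ has mean 0 and variance 1, the global rank estimator has asymptotic variance $\sigma_f^2/N$, where

$$
\sigma_f^2=\frac1{12\omega_f^2},\qquad \omega_f=\int f^2 .
$$

An *aggregation rule* $\tilde\beta$ is any measurable function of $\hat\beta_1,\ldots,\hat\beta_K$ and of all the covariates $X_{ki}$. It may depend on $n$, $K$ and the law of $X$. The DR² estimator $\sum_k(\sum_iX_{ki}^2)\hat\beta_k/\sum_{k,i}X_{ki}^2$ is one such rule.

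All limits are taken as $n\to\infty$ and $K=K_n\to\infty$, and $a_n\ll b_n$ means $a_n/b_n\to0$. We write $W$ for a standard normal variable, $\Phi$ and $\phi$ for its distribution function and density, and $H_j$ for the monic Hermite polynomials. Thus $EH_j(W)^2=j!$ and

$$
V_m=\sum_{j=0}^m\frac{H_{2j}(0)^2}{(2j+1)!}. \tag{2}
$$

### 2.2 Polynomial quantile aggregation

We first describe the idea. It is shown in the Appendix that the quantile of $\sqrt n(\hat\beta_k-\beta)$ at level $\Phi(w)$ has an expansion

$$
d_1w+n^{-1/2}d_2w^2+n^{-1}d_3w^3+n^{-3/2}d_4w^4+\cdots, \tag{3}
$$

with bounded coefficients that depend on $f$. Median unbiasedness excludes a constant term. The term in $w^{2j}$ exceeds the sampling error $K^{-1/2}$ once $K\gg n^{2j-1}$, and it then biases the average. This suggests fitting a polynomial to the normal quantile plot and using its intercept.

Let $\hat Q(u)$ be the $\lceil Ku\rceil$-th smallest local estimate, and put $L=(\log K)^{1/4}$. For a fixed integer $m\ge0$, define $\hat\beta^{(m)}=\hat b_0$, where

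$$
(\hat b_0,\ldots,\hat b_{2m+1})=\arg\min_b\int_{-L}^{L}\Big\{\hat Q(\Phi(w))-\sum_{j=0}^{2m+1}b_jw^j\Big\}^2\phi(w)\,dw .
$$

Equivalently,

$$
\hat\beta^{(m)}=\int_{-L}^L\hat Q(\Phi(w))J_K(w)\phi(w)\,dw, \tag{4}
$$

where $J_K$ is the polynomial of degree at most $2m+1$ satisfying $\int_{-L}^Lw^jJ_K\phi=1\{j=0\}$ for $0\le j\le2m+1$. It is even, and its coefficients converge to those of

$$
J(w)=\sum_{j=0}^m\frac{H_{2j}(0)H_{2j}(w)}{(2j)!}.
$$

**Remark 2.1** The estimator (4) is a linear combination of the ordered local estimates. Each machine sends one number, and the weights involve neither $f$ nor the law of $X$. The function $J\phi$ is the Gaussian-based higher-order kernel of Wand and Schucany (1990), used here on the scale of normal scores.

The following conditions are used for the upper bound.

(A1) $X$ is bounded and has a Lebesgue density, with $EX=0$ and $EX^2=1$.

(A2) $\mathcal F$ is a class of $C^\infty$ densities with $\inf_{\mathcal F}\omega_f>0$ and $\sup_{\mathcal F}\int|f^{(l)}|<\infty$ for each $l\ge1$.

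**Theorem 1** *Under (A1) and (A2), the following limits hold uniformly in $\beta\in\mathbb R$ and $f\in\mathcal F$.*

(a) *If $K\ll n^{2m+1}$, then $\sqrt N(\hat\beta^{(m)}-\beta)/\sigma_f\to_dN(0,V_m)$.*

(b) *With no restriction on the growth of $K$, $\sqrt N\{\hat Q(1/2)-\beta\}/\sigma_f\to_dN(0,\pi/2)$.*

Thus a cubic fit extends root-$N$ inference from $K=o(N^{1/2})$ to $K=o(N^{3/4})$, with efficiency $6/7$. Part (b) follows readily from median unbiasedness and is needed to complete the picture.

### 2.3 Lower bound for all aggregation rules

We now show that the constants $V_m$ cannot be reduced. Fix $m\ge0$ and a reference density $f_0$, and assume the following.

(A3) For independent copies $X_1,X_2$ of $X$, $\nu_j=E\{X_1(X_1-X_2)^{2j}\}\ne0$ for $j=1,\ldots,m$.

(A4) $f_0$ is positive and $C^\infty$, all its derivatives are integrable, and $\int (f_0')^4f_0^{-3}+\int(f_0'')^2f_0^{-1}<\infty$.

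For $m=1$, (A3) says only that $EX^3\neq0$. A *loss* $\ell(x)$ is a nonnegative, continuous, nondecreasing function of $|x|$.

**Theorem 2** *Under (A1), (A3) and (A4), there are $\delta_0>0$ and compactly supported $C^\infty$ functions $g_1,\ldots,g_d$ with zero integrals such that*

$$
f_a=f_0+\sum_{i=1}^da_ig_i,\qquad |a|\le\delta_0,
$$

*is a class of densities satisfying (A2), with the following property. If $K\gg n^{2m-1}$, every sequence of aggregation rules $\tilde\beta$ satisfies:*

(a) *Minimax bound: for every loss $\ell$ and $0<\delta\le\delta_0$,*

$$
\liminf_{n\to\infty}\ \sup_{|\beta|\le\delta,\ |a|\le\delta}E_{\beta,f_a}\,\ell\Big(\frac{\sqrt N(\tilde\beta-\beta)}{\sigma_{f_a}}\Big)\ge E\ell(V_m^{1/2}W).
$$

(b) *Pointwise bound: the set of $(\beta,a)$ at which $\sqrt N(\tilde\beta-\beta)/\sigma_{f_a}\to_dN(0,v)$ for some $0<v<V_m$ has Lebesgue measure zero.*

Part (b) with $m=1$ applies directly to the pointwise statement of Luan et al. (2022). The models in the theorem satisfy their regularity conditions. Yet if $EX^3\ne0$ and $K/n\to\infty$, every rule fails to have the global limit law at almost every $(\beta,a)$.

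Combining the two theorems gives the minimax risk.

**Theorem 3** *Assume (A1), (A4) and $\nu_j\ne0$ for all $j\ge1$. For every $\eta>0$ there is a class $\mathcal F_0$ satisfying (A2), whose members obey $|f/f_0-1|\le\eta$, such that for every $\mathcal F\supset\mathcal F_0$ satisfying (A2) and every bounded loss $\ell$,*

$$
\inf_{\tilde\beta}\ \sup_{\beta\in\mathbb R,\ f\in\mathcal F}E_{\beta,f}\,\ell\Big(\frac{\sqrt N(\tilde\beta-\beta)}{\sigma_f}\Big)\longrightarrow
\begin{cases}
E\ell(V_m^{1/2}W),& n^{2m-1}\ll K\ll n^{2m+1},\\[2pt]
E\ell\big((\pi/2)^{1/2}W\big),&\log K/\log n\to\infty .
\end{cases}
$$

**Remark 2.2** The main work in Theorem 2 is to show that the coefficients $d_2,d_4,\ldots,d_{2m}$ in (3) are genuinely free. Each must be moved by changing $f$ while the earlier coefficients stay exactly fixed for every design. Otherwise the master could detect the change by comparing machines with different covariates.

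**Remark 2.3** Condition (A3) identifies the source of the loss. If $X$ is symmetric, then $\hat\beta_k$ is symmetric about $\beta$ and the even terms in (3) vanish.

## 3 Examples and numerical values

**Example 1.** Condition (A4) holds for the normal, $t_4$ and contaminated normal errors used in the simulations of Luan et al. (2022). For the covariate, standardize a variable $B$ with density $2x$ on $[0,1]$. For two independent copies, the maximum and the ratio of minimum to maximum are independent, with densities $4x^3$ and $2x$. Hence

$$
\frac{E\{(B_1+B_2)|B_1-B_2|^q\}}{E|B_1-B_2|^q}=\frac{q+4}{q+5}\Big(1+\frac2{q+3}\Big)=\frac{q+4}{q+3}<\frac43=2EB,\qquad q>0.
$$

Therefore $\nu_j<0$ for all $j$, and Theorem 3 applies. Table 1 lists the first regimes.

**Table 1** Optimal variance and efficiency relative to global rank regression

| Number of machines | Variance | Efficiency | Limiting weight $J(w)$ |
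|---|---|---|---|
| $K\ll n$ | $1$ | 1.000 | $1$ |
| $n\ll K\ll n^3$ | $7/6$ | 0.857 | $(3-w^2)/2$ |
| $n^3\ll K\ll n^5$ | $149/120$ | 0.805 | $(15-10w^2+w^4)/8$ |
| $n^5\ll K\ll n^7$ | $2161/1680$ | 0.777 | $(105-105w^2+21w^4-w^6)/48$ |
| $\log K/\log n\to\infty$ | $\pi/2$ | 0.637 | (sample median) |

**Example 2.** At the normal density, global least absolute deviation regression has $3/2$ times the asymptotic variance of global rank regression. Since $\pi/2>3/2$, we have $V_m>3/2$ for some finite $m$. Take the covariate of Example 1 and $K\gg n^{2m-1}$. By Theorem 2, in a small neighbourhood of the normal density, no aggregation rule retains the efficiency advantage of ranks over global least absolute deviation regression in the minimax sense.

## 4 Concluding remarks

With one skewed covariate, local rank estimates support the root-$N$ rate for any number of machines. The best possible efficiency falls from $1$ to $2/\pi$ in explicit steps, and the master can attain each step by a least-squares fit.

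Three limitations should be noted. First, the lower bound concerns the local estimates and covariates, and does not cover protocols that send other functions of the responses. Second, at the boundary $K\asymp n^{2m+1}$ our results only place the variance between $V_m$ and $V_{m+1}$. Third, we treat one covariate and identically distributed machines. This suffices to limit any general extension of the DR² theorem, but the optimal constants for several covariates or heterogeneous machines remain open.

## Appendix: Proofs

We drop the machine index and write $\tau=n^{-1/2}$, $X_{ij}=X_i-X_j$ and $\mathbf X=(X_1,\ldots,X_n)$, with $|X|\le M$. Throughout, $n$ is large, and constants are uniform over the class in (A2).

### A.1 The law of a local estimator

Second-order expansions for rank statistics under local alternatives are due to Bickel and van Zwet (1978) and Does (1982). We need higher orders and their dependence on $f$, so we derive what is required.

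Let $R_i$ be the rank of $e_i=\epsilon_i-tX_i$, and set

$$
T(t)=\frac1n\sum_{i<j}X_{ij}\operatorname{sgn}(e_j-e_i)=-\frac1n\sum_iX_i(2R_i-n-1).
$$

Then $nT(t)$ is the derivative of the objective in (1) at $\beta+t$. Outside a null set of designs, the $X_i$ are distinct and the last sum is nonzero for every permutation of the ranks, so the minimizer is unique. We discard this null set.

Let $G$ be the distribution function of $\sqrt n(\hat\beta-\beta)$, and $G_x$ its version given $\mathbf X=x$. By convexity,

$$
G_x(z)=P\{T(\tau z)\ge0\mid\mathbf X=x\}.
$$

At $t=0$ the ranks are uniform, and reversing them changes the sign of $T$. Hence $G_x(0)=G(0)=1/2$. Equivariance also gives

$$
G_x(z)=\int1\{\hat\beta(x,y)\le0\}\prod_if(y_i+\tau zx_i)\,dy. \tag{5}
$$

Thus $G_x$ is smooth and $|G_x''|\le Cn$.

Let $\mathcal D_n$ be the set of designs for which the first $n$ empirical moments of $x_i/M$ are within $n^{-1/4}$ of their expectations. By Hoeffding's inequality, $P(\mathbf X\notin\mathcal D_n)\le2ne^{-\sqrt n/2}$.

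Let $n\kappa_r(t)$ be the $r$-th cumulant of $T(t)$, computed either unconditionally or given $\mathbf X=x\in\mathcal D_n$. Define

$$
\Pi_v(s_1,\ldots,s_v;f)=\int_{y_1<\cdots<y_v}\prod_{i=1}^vf(y_i+s_i)\,dy ,
$$

and give the number $\partial^\alpha\Pi_v(0;f)$ the *weight* $|\alpha|$.

**Lemma 1**

(i) *$|\kappa_r(t)|\le(8M)^rr^{r-2}$, and each derivative of $\kappa_r$ is bounded uniformly in $n,x,t$.*

(ii) *$\kappa_r(0)$ does not depend on $f$ and is zero for odd $r$. The function $\kappa_1$ is odd, $\kappa_1'(0)=2\omega_f\{1+o(1)\}$, and $\kappa_2(0)\to1/3$.*

(iii) *In the conditional case, $\kappa_r^{(l)}(0)$ is a polynomial of weight $l$ in the numbers $\partial^\alpha\Pi_v(0;f)$ with $v\le r+1$ and $|\alpha|\ge1$. Its coefficients converge uniformly on $\mathcal D_n$.*

*Proof* We use Féray et al. (2016, Theorem 9.1.7). It states that a sum of $N'$ variables bounded by $B$, with a dependency graph of maximal degree less than $D'$, has $r$-th cumulant at most $2^{r-1}r^{r-2}N'(D')^{r-1}B^r$ in absolute value. Taking $N'\le n^2/2$, $D'=2n$ and $B=2M/n$ gives the first bound.

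By multilinearity, $\kappa_r$ is $n^{-r-1}$ times a sum of joint cumulants of $r$ summands $X_{ij}\operatorname{sgn}(e_j-e_i)$. Such a cumulant vanishes unless the $r$ pairs form a connected graph, which has at most $r+1$ vertices. There are $O(n^{r+1})$ such terms.

Each joint cumulant is a polynomial in moments. Splitting according to the order of the residuals, each conditional moment is a signed sum of terms $\Pi_v(tx_{i_1},\ldots,tx_{i_v};f)$ times a polynomial in the covariates. Since $|\partial^\alpha\Pi_v|\le\prod_i\int|f^{(\alpha_i)}|$, part (i) follows in both cases. Differentiating at $t=0$ gives (iii), because $\Pi_v(0;f)=1/v!$ and the coefficients are normalized sums of monomials in the covariates.

Part (ii) follows from the uniformity of the ranks and the symmetry of $\epsilon_1-\epsilon_2$. Explicitly, with $s_x^2=n^{-1}\sum(x_i-\bar x)^2$, we have $\kappa_1'(0)=2\omega_fs_x^2$ and $\kappa_2(0)=s_x^2(n+1)/(3n)$. In the unconditional case, replace $s_x^2$ by its mean. ∎

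The next proof uses random exchanges within pairs, a device familiar from work on rank statistics such as van Zwet (1982).

**Lemma 2** *There is $t_0>0$ such that, for each $s_0>0$,*

$$
E\big|E(e^{isT(t)}\mid\mathbf X)\big|\le Ce^{-cn}\qquad\text{for }|t|\le t_0,\ |s|\ge s_0 .
$$

*Proof* Put $\underline f(y)=\inf_{|z|\le Mt_0}f(y+z)$. For small $t_0$,

$$
\int\underline f\ge1-2Mt_0\int|f'|\ge\tfrac12 .
$$

Let $g=\underline f/\int\underline f$. Generate the residuals as follows. Independently of $\mathbf X$, call each index *free* with probability $1/2$. Draw $e_i$ from $g$ if $i$ is free, and from $2f(\cdot+tX_i)-g$ otherwise.

Call the pair $(2l-1,2l)$ free if both its indices are free. Condition on $\mathbf X$, the labels, the residuals outside free pairs, and the unordered residuals within each free pair. Then $T$ is a constant plus a sum over free pairs of terms $\pm n^{-1}X_{2l-1,2l}\,r_l$, with independent fair signs and $r_l=|R_{2l}-R_{2l-1}|$.

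The covariates of free indices are independent of all the residuals. Hence the expectation in the lemma is at most

$$
E\prod_{l\text{ free}}\varrho(sr_l/n),\qquad \varrho(u)=E|\cos(uX_{12})| .
$$

We have $\varrho(u)^2\le(1+|Ee^{2iuX}|^2)/2$. Since $X$ has a density, $\varrho$ is bounded away from 1 on $|u|\ge s_0/7$.

Except with probability $Ce^{-cn}$, at least $n/7$ residuals lie in the middle tercile of $g$, and at least $n/40$ free pairs have one residual in each outer tercile. These pairs have $r_l\ge n/7$, which proves the claim. ∎

Define polynomials $q_j$ by the formal identity of Cornish and Fisher (1938),

$$
\exp\Big\{\sum_{r\ge3}\tau^{r-2}\lambda_r\frac{(-\partial_w)^r}{r!}\Big\}\Phi(w)=\Phi(q),\qquad q=w+\sum_{j\ge1}\tau^jq_j(w;\lambda). \tag{6}
$$

We need the classical fact that $q_j$ has degree at most $j+1$ in $w$. To see it, multiply the exponent by a parameter $s$. Then

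$$
\partial_sq=\sum_{r\ge3}\tau^{r-2}\lambda_r\frac{(-1)^r}{r!}\frac{\partial_w^r\Phi(q)}{\phi(q)},\qquad q|_{s=0}=w.
$$

The last fraction is a polynomial in $q$ and its $w$-derivatives, of degree at most $r-1$ in $q$ itself. Give $\tau^jw^i$ the grade $i-j$. If the terms of $q$ below order $\tau^j$ have grade at most 1, their derivatives have grade at most 0. The term of order $\tau^j$ on the right then has grade at most $(r-1)-(r-2)=1$.

Induction proves the degree bound and shows that $q_j$ is a polynomial in $w,\lambda_3,\ldots,\lambda_{j+2}$. Reflection in (6) shows that $q_j$ changes sign when $w$ and all the odd $\lambda_r$ change sign.

Given an integer $A\ge1$, let $D=4A+3$. Put $\rho=\kappa_1/\kappa_2^{1/2}$ and $\lambda_r=(-1)^r\kappa_r/\kappa_2^{r/2}$, and define

$$
\Psi(t)=\rho(t)+\sum_{j=1}^D\tau^{j+1}q_j\big(\rho(t)/\tau;\lambda(t)\big),\qquad c_j=\frac{\Psi^{(j)}(0)}{j!},\qquad P(z)=\sum_{j=1}^D\tau^{j-1}c_jz^j. \tag{7}
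$$

In the conditional case we write $c_j(x,f)$ and $P_x(z;f)$.

By the degree bound, $\Psi$ is a polynomial in $\tau$, $\rho$ and the $\lambda_r$. Lemma 1 therefore shows that each derivative of $\Psi$ is bounded on a fixed neighbourhood of 0. It also gives $\Psi(0)=0$ and $c_1=1/\sigma_f+o(1)$.

**Lemma 3** *For $i=0,1$ and $|z|\le\log n$,*

$$
\big|\partial_z^i\{G-\Phi(P)\}(z)\big|\le Cn^{-A},\qquad
E\Big[1_{\mathcal D_n}(\mathbf X)\big|\partial_z^i\{G_{\mathbf X}-\Phi(P_{\mathbf X})\}(z)\big|\Big]\le Cn^{-A}.
$$

*Proof* Take $|z|\le2\log n$ and $t=\tau z$. The variable $\xi=-(T-n\kappa_1)/(n\kappa_2)^{1/2}$ has cumulants $\tau^{r-2}\lambda_r$ for $r\ge3$, and $T\ge0$ is equivalent to $\xi\le\rho/\tau$.

Lemma 1 gives $|\lambda_r|\le C^rr!$. So for a small constant $s_1$ and $|s|\le s_1/\tau$,

$$
Ee^{is\xi}=\exp\Big\{-\frac{s^2}2+\sum_{r\ge3}\tau^{r-2}\lambda_r\frac{(is)^r}{r!}\Big\},
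$$

where the sum is at most $s^2/4$ in modulus. Expand in $\tau$ through order $D$, holding the $\lambda_r$ fixed. The remainder is at most $C\tau^{D+1}(|s|^3+|s|^{3D+3})e^{-s^2/4}$.

Apply Esseen's smoothing inequality (Feller, 1971, Section XVI.3) with cutoff $n^{2A+1}$. By Lemma 2, the frequencies above $s_1/\tau$ contribute an exponentially small amount, in expectation over $\mathbf X$ in the conditional case. Hence the left side of (6), truncated at order $D$, approximates the distribution function of $\xi$ with error $O(n^{-2A-1})$.

We evaluate it at $w=\rho/\tau=O(\log n)$. Replacing it by $\Phi(\Psi(t)/\tau)$, and then replacing $\Psi(\tau z)/\tau$ by $P(z)$, costs $O(\tau^D\log^Cn)=O(n^{-2A-1})$. This proves the case $i=0$ with exponent $2A+1$.

For $i=1$, take difference quotients with step $n^{-A-1}$ and use the bound $Cn$ on the second derivatives. ∎

### A.2 Proof of Theorem 1

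(a) Take $A=m+2$. We have $P(z)=\tau^{-1}R(\tau z)$ with $R(t)=\sum_{j=1}^Dc_jt^j$. On a fixed neighbourhood of 0, $R$ has an inverse with bounded derivatives of each order. Let $d_j$ be its Taylor coefficients, so that $d_1=\sigma_f+o(1)$.

Note that $1/\phi(L+2)$ is both $K^{o(1)}$ and $n^{o(1)}$. Apply Lemma 3 at the points $\tau^{-1}R^{-1}(\tau(w\pm n^{1-A}))$. It gives, uniformly for $|w|\le L+1$,

$$
G^{-1}(\Phi(w))=p(w)+O(\tau^{2m+2}L^{2m+3}),\qquad p(w)=\sum_{j=1}^{2m+2}\tau^{j-1}d_jw^j .
$$

The error is $o(K^{-1/2})$, and $p'(w)=d_1+O(\tau L)$.

Represent $\sqrt n(\hat\beta_k-\beta)$ as $G^{-1}(\Phi(W_k))$ with independent standard normal $W_k$. Let $\hat F$ be their empirical distribution function and $\hat w(w)$ their empirical quantile at level $\Phi(w)$.

The uniform empirical and quantile processes cancel up to $O_p(K^{-3/4}\log K)$ in supremum norm, before multiplication by $\sqrt K$ (Kiefer, 1970). Therefore

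$$
\hat w(w)-w=-\frac{\hat F(w)-\Phi(w)}{\phi(w)}+O_p(K^{-3/4+o(1)})
$$

uniformly for $|w|\le L$. Substituting in (4) yields

$$
\sqrt N(\hat\beta^{(m)}-\beta)=\sqrt K\int_{-L}^LpJ_K\phi-d_1\sqrt K\int_{-L}^L(\hat F-\Phi)J_K+o_p(1).
$$

By the moment conditions on $J_K$, the first term is $O(\sqrt K\tau^{2m+1})=o(1)$. The second equals $d_1K^{-1/2}\sum_k\psi_K(W_k)$, where $\psi_K(w)=\int_0^wJ_K1_{[-L,L]}$ is odd. In $L^2(\phi)$, $\psi_K$ converges to

$$
\psi(w)=\sum_{j=0}^m\frac{H_{2j}(0)H_{2j+1}(w)}{(2j+1)!}. \tag{8}
$$

By (2), $E\psi(W)^2=V_m$. The central limit theorem proves (a).

(b) Since $G(0)=1/2$ exactly, Lemma 3 with $i=1$ gives, for fixed $y$,

$$
G(\sigma_fy/\sqrt K)=\tfrac12+\{y\phi(0)+o(1)\}/\sqrt K .
$$

The normalized median is at most $y$ exactly when a binomial variable with $K$ trials and this success probability is at least $K/2$. This probability tends to $\Phi(2\phi(0)y)$, which proves (b). ∎

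### A.3 Moving one coefficient at a time

From now on, $A=4m+7$ and $D=4A+3$.

**Lemma 4** *Under (A1), (A3) and (A4), there are $g_1,\ldots,g_d\in C_c^\infty$ with zero integrals, $\delta_0>0$, and a closed null set $\mathcal N\subset\mathbb R^d$ with the following properties. For $|a|\le\delta_0$ we have $|f_a/f_0-1|\le1/2$. Near each $a\notin\mathcal N$ with $|a|<\delta_0$, there are smooth vector fields $v_1,\ldots,v_m$, not depending on $n$ or $x$, such that uniformly in $x\in\mathcal D_n$ and locally uniformly in $a$,*

$$
v_j\cdot\nabla_ac_i(x,f_a)=
\begin{cases}0,&i<2j,\\ 1+o(1),&i=2j,\\ O(1),&2j<i\le D.\end{cases} \tag{9}
$$

*Proof* For $m=0$ there is nothing to prove, and we take $d=0$. Otherwise let $l=2j-1$ with $1\le j\le m$. Let $\mathbf j_i(f)$ list all $\partial^\alpha\Pi_v(0;f)$ with $|\alpha|=i$ and $v\le D+3$.

By Lemma 1 and (7), $c_i(x,f)$ is a polynomial of weight $i$ in $\mathbf j_1,\ldots,\mathbf j_i$, whose coefficients converge uniformly on $\mathcal D_n$. Write $c_i^\infty(f)$ for its limit. This already gives the last line of (9) for any smooth vector field.

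*Step 1: the coefficients to be held fixed.* Put $\check f(y)=f(-y)$. Since

$$
\Pi_v(s_1,\ldots,s_v;\check f)=\Pi_v(-s_v,\ldots,-s_1;f),
$$

$\mathbf j_i(\check f)$ is a signed permutation of $\mathbf j_i(f)$. Define

$$
\mathbf b_l(f)=\big(\mathbf j_1(f),\ldots,\mathbf j_{l-1}(f),\ \mathbf j_l(f)+\mathbf j_l(\check f)\big).
$$

Reflecting the errors gives $\kappa_r(t;\check f)=(-1)^r\kappa_r(-t;f)$, and hence $\Psi(t;\check f)=-\Psi(-t;f)$. As $l$ is odd, $c_l(x,\check f)=c_l(x,f)$.

By its weight, $c_l$ is a linear form in $\mathbf j_l$ plus a polynomial in the earlier lists. Averaging its expressions at $f$ and $\check f$ shows that $c_1(x,f),\ldots,c_l(x,f)$ are functions of $\mathbf b_l(f)$, for every $n$ and $x$.

*Step 2: the next coefficient.* Put $s_i=tX_i$. The limiting Taylor coefficients of the first two conditional cumulants are those of

$$
\kappa_1^\infty(t)=\tfrac12E\big[X_{12}\{2\Pi_2(s_1,s_2)-1\}\big],
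$$

$$
\begin{aligned}
\kappa_2^\infty(t)=E\big[X_{12}X_{13}\big\{&1-2\Pi_3(s_2,s_1,s_3)-2\Pi_3(s_3,s_1,s_2)\\
&-(2\Pi_2(s_1,s_2)-1)(2\Pi_2(s_1,s_3)-1)\big\}\big].
\end{aligned} \tag{10}
$$

Indeed, $\operatorname{sgn}(e_2-e_1)\operatorname{sgn}(e_3-e_1)=-1$ exactly when $e_1$ is the middle residual.

At $\tau=0$, $\Psi$ equals $\rho$ plus $\rho^2$ times a polynomial in $\rho$ and $\lambda$. Also $\kappa_1^\infty$ is odd with derivative $2\omega_f$ at 0, and $\kappa_2^\infty(0)=1/3$. Writing $[t^l]$ for a Taylor coefficient, we obtain

$$
c_{l+1}^\infty=C_l:=-3^{3/2}\,\omega_f\,[t^l]\kappa_2^\infty+B_l. \tag{11}
$$

Here $B_l$ is a polynomial in $\mathbf j_1,\ldots,\mathbf j_{l-1}$ and the derivatives of $\Pi_2$ of order $l$. Since $\omega_f=\partial_{s_1}\Pi_2(0;f)$, $C_l$ is a polynomial in $\mathbf j_1,\ldots,\mathbf j_l$.

Let $\mathcal V$ be the space of $C_c^\infty$ functions with zero integral. We use these formulas to define $\mathbf b_l$ and $C_l$ on all of $f_0+\mathcal V$, including functions that take negative values.

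*Step 3: a narrow perturbation.* Fix $f\in f_0+\mathcal V$, a nonzero $\varphi\in\mathcal V$, and $\theta\ge0$. For $u\in(0,1)$, choose $y_0$ with $\int_{-\infty}^{y_0}f=u$, and put

$$
\varphi_\eta(y)=\theta^{1/2}\eta^{l/2-1}\varphi\big((y-y_0)/\eta\big).
$$

We claim that, as $\eta\downarrow0$, adding $\varphi_\eta$ to $f$ changes the degree-$l$ Taylor polynomial of $\Pi_v$ in the limit by

$$
\theta\gamma\sum_{i=1}^{v-1}\frac{u^{i-1}(1-u)^{v-i-1}}{(i-1)!\,(v-i-1)!}(s_i-s_{i+1})^l,\qquad\gamma=\frac1{l!}\int\varphi^{(l-1)}\varphi . \tag{12}
$$

Note that $l!\,\gamma=(-1)^{j-1}\int(\varphi^{(j-1)})^2\ne0$.

To prove the claim, expand $\partial^\alpha\Pi_v(0;f+\varphi_\eta)$ multilinearly, for $|\alpha|\le l$. A term with one factor $\varphi_\eta$ is the integral of a derivative of $\varphi_\eta$ against a fixed smooth function. Integration by parts bounds it by $O(\eta^{l/2})$.

Now consider a term with $b\ge2$ such factors, carrying $\alpha'$ derivatives in total, and with $b'$ factors $f$ between the first and the last of them. All these variables lie within $O(\eta)$ of $y_0$, so the term is $O(\eta^{bl/2-\alpha'+b'})$. It can survive only if $b=2$, $b'=0$ and $\alpha'=l$.

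In that case the remaining factors carry no derivatives, and they integrate to the fraction in (12). The two adjacent factors give the degree-$l$ part of $\theta\,\Pi_2(s_i,s_{i+1};\varphi)$, which is $\theta\gamma(s_i-s_{i+1})^l$. This proves the claim.

Apply this perturbation at $u=3/4$ with size $\theta_1$ and at $u=1/4$ with size $\theta_2$, taking the two limits successively. The resulting vector is in the closure of the values of $(\mathbf j_1,\ldots,\mathbf j_l)$ on $f_0+\mathcal V$.

Reflection exchanges $u$ and $1-u$ in (12), and for $v=2$ the expression does not involve $u$. So at this vector, $\mathbf b_l$, $B_l$ and $\omega_f$ depend only on $\theta_1+\theta_2$. Moreover $\omega_f$ stays positive, because it is unchanged when $l>1$, and $\gamma>0$ when $l=1$.

On the other hand, (12) changes $\Pi_3(s_2,s_1,s_3)+\Pi_3(s_3,s_1,s_2)$ by

$$
\theta\gamma(2u-1)\{(s_1-s_2)^l+(s_1-s_3)^l\}.
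$$

Since $E(X_{12}^{l+1}X_{13})=\nu_j$, formula (10) shows that the two perturbations change $[t^l]\kappa_2^\infty$ by $-2\gamma\nu_j(\theta_1-\theta_2)$. By (A3) and (11), $C_l$ takes infinitely many values on each segment $\theta_1+\theta_2=\theta>0$, while $\mathbf b_l$ is constant there.

*Step 4: reduction to finite dimension.* For a finite-dimensional subspace $\mathcal U\subset\mathcal V$, consider the ideal of polynomial relations among $\mathbf j_1,\ldots,\mathbf j_{2m-1}$ that hold on $f_0+\mathcal U$. It is prime, being the kernel of a homomorphism into a polynomial ring, and it decreases as $\mathcal U$ grows.

Chains of prime ideals in a polynomial ring have bounded length. Hence there is a $\mathcal U$ for which every such relation holds on all of $f_0+\mathcal V$. Let $g_1,\ldots,g_d$ be a basis of $\mathcal U$, and choose $\delta_0$ so that $|f_a/f_0-1|\le1/2$ for $|a|\le\delta_0$.

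Suppose that $C_l(f_a)$ were algebraic over the field generated by the coordinates of $\mathbf b_l(f_a)$. Then

$$
\sum_{i=0}^rQ_i(\mathbf b_l)C_l^i=0
$$

for polynomials $Q_i$, with $Q_r(\mathbf b_l(f))\ne0$ for some $f\in f_0+\mathcal U$. This relation extends to $f_0+\mathcal V$, and by continuity to the limit vectors of Step 3 constructed from this $f$. For small $\theta>0$ the leading coefficient is still nonzero, so $C_l$ takes only finitely many values on the segment. This contradicts Step 3.

The transcendence degree of a family of real polynomials equals the generic rank of its Jacobian. Thus, outside a proper algebraic set, the Jacobian of $\mathbf b_l$ has constant rank and $\nabla C_l$ is not in its row space. Let $\mathcal N$ be the union of these sets over $j$.

Project $\nabla C_l$ onto the kernel of this Jacobian and rescale. This gives a smooth field $v_j$ with $v_j\cdot\nabla\mathbf b_l=0$ and $v_j\cdot\nabla C_l=1$. Steps 1 and 2 now give (9). ∎

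### A.4 A least favourable path

Fix $\beta_*$ and $a_*\notin\mathcal N$ with $|a_*|<\delta_0$, and put $\sigma=\sigma_{f_{a_*}}$. Define

$$
\Lambda(w)=\frac1{V_m}\sum_{j=0}^m\frac{H_{2j}(0)H_{2j}(w)}{(2j+1)!}=1+\sum_{j=1}^m\Lambda_jw^{2j},\qquad S(w)=w\Lambda(w)-\Lambda'(w).
$$

The Hermite recursion gives $S=\psi/V_m$, with $\psi$ as in (8). Hence $ES(W)^2=1/V_m$.

Let $\beta(u)=\beta_*+\tau\sigma u$. Obtain $a(u)$ from $a_*$ by following $v_1,\ldots,v_m$ in turn, running $v_j$ for time $-u\Lambda_j\sigma^{-2j}\tau^{1-2j}$. Call a sequence $u=u_n\neq0$ *admissible* if $u\to0$ and $u\tau^{1-2m}\to0$. The path is then defined for large $n$, and $a(u)\to a_*$. Since $c_1^\infty=1/\sigma_f$, (9) shows that $\sigma_{f_{a(u)}}=\sigma$.

Let $p_u(x,z)$ be the density of $(\mathbf X,\sqrt n(\hat\beta-\beta_*))$ under $(\beta(u),f_{a(u)})$, relative to the law of $\mathbf X$ times Lebesgue measure. Norms below refer to this measure. Put $\phi_\sigma(z)=\phi(z/\sigma)/\sigma$.

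**Lemma 5** *For every admissible sequence,*

$$
\|\sqrt{p_0}-\sqrt{\phi_\sigma}\|_2\to0,\qquad
\Big\|\frac{\sqrt{p_u}-\sqrt{p_0}}u-\frac12S(z/\sigma)\sqrt{\phi_\sigma(z)}\Big\|_2\to0 .
$$

*Proof* Put $\bar P_u(z)=P_x(z-\sigma u;f_{a(u)})$. By (9), the $j$-th flow changes the coefficient $\tau^{i-1}c_i$ by:

- zero if $i<2j$;
- $-u\{\Lambda_j\sigma^{-2j}+o(1)\}$ if $i=2j$;
- $O(u\tau)$ if $i>2j$.

The shift in $z$ changes the constant term by $-u\{1+o(1)\}$ and the other coefficients by $O(u\tau)$. Therefore, coefficientwise and uniformly on $\mathcal D_n$,

$$
\bar P_0(z)\to z/\sigma,\qquad \{\bar P_u(z)-\bar P_0(z)\}/u\to-\Lambda(z/\sigma). \tag{13}
$$

The coefficients of degree at least two in $\bar P_u$ and $\bar P_0$ are $O(\tau)$. So along the line segment joining these polynomials, the $z$-derivative tends to $1/\sigma$ uniformly on $|z|\le\log n$.

Define

$$
\tilde p_u=\phi(\bar P_u)\bar P_u'\,1\{x\in\mathcal D_n,\ |z|\le\tfrac12\log n\}.
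$$

The derivative of $\{\phi(P)P'\}^{1/2}$ in a polynomial direction $\Delta$ is

$$
\tfrac12\{\phi(P)P'\}^{1/2}(-P\Delta+\Delta'/P').
$$

Along the segment, with $\Delta=(\bar P_u-\bar P_0)/u$, this is dominated on the window by $C(1+|z|)^{D+1}e^{-cz^2}$. By (13) and dominated convergence, the lemma holds with $\tilde p$ in place of $p$.

Apply Lemma 3 with $i=1$ inside the window and with $i=0$ at its endpoints. It gives $\|p_u-\tilde p_u\|_1\le Cn^{-A}\log n$, also at $u=0$. Put $u_*=n^{-2m-3}$. As $A=4m+7$, we get $\|\sqrt{p_u}-\sqrt{\tilde p_u}\|_2=o(u_*)$. This proves the lemma when $|u|\ge u_*$.

For smaller $u$, consider the full local likelihood

$$
\mathcal L_u=\prod_if_{a(u)}(Y_i-\beta(u)X_i),
$$

and use dots for $u$-derivatives. We have $|\dot a|\le Cn^m$ and $|\ddot a|\le Cn^{2m}$. By (A4) and the compact supports of the $g_i$,

$$
\{E_u(\dot{\mathcal L}_u/\mathcal L_u)^4\}^{1/4}\le Cn^{m+1},\qquad
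\{E_u(\ddot{\mathcal L}_u/\mathcal L_u)^2\}^{1/2}\le Cn^{2m+2}.
$$

By (5), $p_u$ is smooth in $u$. Its ratios $\dot p_u/p_u$ and $\ddot p_u/p_u$ are the conditional expectations of these two variables given $(\mathbf X,\hat\beta)$, so they obey the same bounds. Hence, for every $\eta>0$,

$$
\|\partial_u^2\sqrt{p_u+\eta}\|_2\le Cn^{2m+2}.
$$

By Taylor's formula and Fatou's lemma as $\eta\downarrow0$, the difference quotients at $u$ and $u_*$ differ in norm by at most $Cn^{2m+2}u_*=C/n$ when $|u|\le u_*$. This completes the proof. ∎

### A.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2* The class $\{f_a:|a|\le\delta_0\}$ of Lemma 4 satisfies (A2). For fixed $h\ne0$, the sequence $u=h/\sqrt K$ is admissible because $K\gg n^{2m-1}$. Set

$$
S_n=S(z/\sigma)(\phi_\sigma/p_0)^{1/2}1\{p_0>0\},\qquad \xi=2\{(p_u/p_0)^{1/2}-1\}.
$$

By the first limit in Lemma 5, sets whose $p_0$-probability tends to zero also have vanishing $\phi_\sigma$-probability. Thus $S_n^2$ is uniformly integrable under $p_0$, and $E_0S_n^2\to1/V_m$. The second limit gives

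$$
KE_0(\xi-uS_n)^2\to0,\qquad KE_0\xi=-K\|\sqrt{p_u}-\sqrt{p_0}\|_2^2\to-\frac{h^2}{4V_m}.
$$

Let $\xi_k$ and $S_{n,k}$ be the values on machine $k$. Under $p_0$, the log-likelihood ratio of everything available to the master is

$$
2\sum_k\log(1+\xi_k/2)=\sum_k\xi_k-\frac14\sum_k\xi_k^2+o_p(1)=h\Delta_n-\frac{h^2}{2V_m}+o_p(1), \tag{14}
$$

where $\Delta_n=K^{-1/2}\sum_k(S_{n,k}-E_0S_n)\to_dN(0,1/V_m)$. Thus the path is locally asymptotically normal with information $1/V_m$.

(a) Take $\beta_*=0$ and $a_*\notin\mathcal N$ with $|a_*|<\delta$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, under (14), any estimators $\tilde h$ satisfy

$$
\sup_{I\text{ finite}}\ \liminf_n\ \max_{h\in I}E_h\ell(\tilde h-h)\ge E\ell(V_m^{1/2}W).
$$

Take $\tilde h=\sqrt N\tilde\beta/\sigma$. Then $\tilde h-h=\sqrt N\{\tilde\beta-\beta(u)\}/\sigma_{f_{a(u)}}$, and the finitely many alternatives eventually lie in the stated neighbourhood. This proves (a).

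(b) We adapt the argument of Bahadur (1964). Suppose the set $\mathcal S$ in (b) has positive measure. Choose a small ball $\mathcal B$ that meets $\mathcal S$ in positive measure, with the vector fields defined on a neighbourhood of its closure.

With $u=K^{-1/2}$, the maps $\Theta_n:(\beta_*,a_*)\mapsto(\beta(u),a(u))$ converge to the identity in $C^1$ there. Put $\chi_n(\beta,a)=P_{\beta,f_a}(\tilde\beta>\beta)$. Then $(\chi_n-1/2)1_{\mathcal S}\to0$ locally in $L^1$, and $1_{\mathcal S}\circ\Theta_n\to1_{\mathcal S}$ in $L^1(\mathcal B)$.

A change of variables shows that $\chi_n\circ\Theta_n\to1/2$ in measure on $\mathcal S\cap\mathcal B$. Along a subsequence, this convergence therefore holds at some point $(\beta_*,a_*)\in\mathcal S\cap\mathcal B$. Let $v<V_m$ be the limiting variance at that point.

Test $h=0$ against $h=1$ by rejecting when $\tilde\beta>\beta_*+\sigma/\sqrt N$. Along the subsequence, the size tends to $\Phi(-v^{-1/2})$ and the power tends to $1/2$. By (14) and the Neyman–Pearson lemma, the limiting power is at most $\Phi(V_m^{-1/2}-v^{-1/2})<1/2$. This contradiction proves (b). ∎

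*Proof of Theorem 3* For each $m$, shrink the family in Theorem 2 so that $|f_a/f_0-1|\le\min(\eta,1/2)$ and $\int|f_a^{(l)}-f_0^{(l)}|\le1$ for all $l\le m$. The union $\mathcal F_0$ of these families satisfies (A2).

Theorems 1(a) and 2(a) give the first limit. If $\log K/\log n\to\infty$, Theorem 2(a) applies for every $m$. Letting $m\to\infty$ and using Theorem 1(b) gives the second limit. ∎
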